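# The Computational Power of Populations of Fuzzy Petri Nets for Computing With Words

Claude

*Autonomous unpublished manuscript*

*Abstract*— The fuzzy Petri nets that Cao and Chen proposed for computing with words accept the same languages as finite fuzzy automata. In this paper, we let arbitrarily many anonymous copies of one net, each holding one word, meet in pairs and update their markings by max-min inference. We determine exactly which functions such a population computes by stable consensus. In particular, Zadeh's extension of a symmetric crisp predicate is computable if and only if the predicate is semilinear. One finite net then serves all words and all population sizes $n\ge2$, uses neither negation nor comparison, and remains correct over every bounded distributive lattice of degrees. For degrees in $[0,1]$, it stabilizes within $O(n^2\log n)$ uniformly random meetings in expectation. These results rest on an order-preserving form of the semilinearity theorem of Angluin *et al.*: every monotone semilinear predicate is computed by a population protocol whose transitions are themselves monotone.

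## I. INTRODUCTION

MANY judgments concern a whole collection of vague observations, as when we say that most readings of a sensor network are high. Zadeh's computing with words (CW) [20] models each observation by a fuzzy set, and his extension principle [18] prescribes the degree to which a crisp statement holds of such data. It does not tell us how a machine is to find that degree. Formal models of CW address this question for fuzzy automata [8], [17] and for Turing machines [16].

Cao and Chen [7] brought concurrency into this line of research with their fuzzy Petri nets for computing with words (FPNCWs), which they extended to new words by max-min inference. They also proved that FPNCWs accept only the languages of finite fuzzy automata, the reason being that a net with one token per place has finitely many reachable markings. Their work leaves three questions. What can concurrent max-min inference compute when the number of tokens is unbounded? Can it carry out the extension principle exactly? And can one model handle different kinds of words, such as the type-2 fuzzy sets mentioned at the end of [7]?

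For crisp data, the first question has a classical answer. A population protocol is a Petri net whose tokens are anonymous finite-state agents that meet in pairs. Angluin *et al.* [2], [3] proved that such agents can reach a stable consensus on precisely the semilinear predicates. Running one protocol per truth value handles a fixed finite scale of degrees, but the number of states is then exponential in the size of the scale. Agents with data from an infinite domain were studied by Blondin and Ladouceur [6], who allow equality tests on the data. Max-min inference has no such tests, and it is monotone in every degree.

Monotonicity is often a real restriction. Monotone functions with small circuits may need exponentially large monotone circuits [15], and the exact treatment of uncertain inputs by circuits can have a similar cost [11]. Monotone first-order properties need not have negation-free definitions [1], [12]. Nor can we simply apply fuzzy reasoning to the transitions of a crisp protocol. If an agent holding "0 or 2" shares its content equally with an empty agent, then both hold "0 or 1," and the total 1 has wrongly become possible.

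Our aim is to show that populations nevertheless lose no computing power through monotonicity. We prove that every monotone semilinear predicate has an order-preserving protocol (Theorem 1). From this we obtain an exact description of what populations of fuzzy Petri nets compute (Theorems 2 and 3), and the extension principle for all semilinear predicates (Corollary 1). To our knowledge these results are new. The classical construction from threshold and remainder predicates cannot be made monotone piece by piece (Proposition 3). We replace its two building blocks by a single one, which asks whether an interval contains a multiple of a given number.

Section II presents the model. Section III gives the reduction to interval tests, an algorithm for these tests, and the extension principle. Section IV examines thresholds, comparisons, and automata, and Section V discusses limitations. Proofs are collected in the Appendix.

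## II. POPULATION MODEL OF COMPUTING WITH WORDS

We first recall the crisp theory and then describe its fuzzy counterpart.

### A. Predicates and Protocols

Let $X$ be a finite set. A *predicate* over $X$ assigns 0 or 1 to every tuple in $X^n$, $n\ge2$, and is always assumed to be invariant under permutations. It is thus a function of the *count vector* $x\in\mathbb N^X$ of the tuple.

A predicate is *semilinear* if the count vectors satisfying it form a finite union of sets $\{b+z_1p_1+\dots+z_kp_k:z_i\in\mathbb N\}$, where $b,p_i\in\mathbb N^X$. Equivalently, it is definable in Presburger arithmetic [10]. When $X$ is partially ordered, a predicate is *monotone* if raising entries of a tuple never lowers its value. The length of the tuple is kept fixed in this definition.

*Definition 1:* A *protocol* over $X$ consists of a finite set $Q$ of states and maps
$$\iota:X\to Q,\qquad \delta:Q^2\to Q^2,\qquad o:Q\to\{0,1\}.$$
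It is *ordered* if $X$ and $Q$ are partially ordered and all three maps preserve order.

On input $(s_1,\dots,s_n)$, agent $i$ starts in state $\iota(s_i)$. A *meeting* of an ordered pair of distinct agents applies $\delta$ to their states, and an agent in state $q$ outputs $o(q)$. A tuple of states is a *configuration*. It is *$v$-stable* if all agents output $v$ in every configuration reachable from it.

The protocol *computes* $\varphi$ if, for every input $x$, a $\varphi(x)$-stable configuration can be reached from every reachable configuration. Equivalently, uniformly random meetings lead to such a configuration with probability one.

*Fact 1 ([2], [3]):* A predicate is computed by a protocol if and only if it is semilinear.

### B. Populations of Fuzzy Petri Nets

Fix a finite set $\Sigma$ of symbols. A *word* is a fuzzy set $W:\Sigma\to[0,1]$, and its *$\lambda$-cut* is $[W]_\lambda=\{a:W(a)\ge\lambda\}$. A word with values in $\{0,1\}$ is *crisp* and is identified with a subset of $\Sigma$. We write $\wedge$ and $\vee$ for minimum and maximum. An empty minimum is 1 and an empty maximum is 0.

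An *input* is a tuple $\mathbf W=(W_1,\dots,W_n)$ of words, $n\ge2$. In the spirit of [19], a *quantifier* is a permutation-invariant map from inputs to $[0,1]$.

*Definition 2:* A *rule base* $\mathfrak R$ from a finite set $U$ of places to a finite set $V$ of places is a finite set of transitions. Each transition $t$ has input places $I(t)\subseteq U$, output places $O(t)\subseteq V$, a threshold $\alpha(t)\in[0,1]$, and truth values $\beta(t,v)\in(0,1]$ for $v\in O(t)$. For a marking $M:U\to[0,1]$, put $\mu_t=\bigwedge_{u\in I(t)}M(u)$ and
$$\mathfrak R(M)(v)=\bigvee\{\mu_t\wedge\beta(t,v):v\in O(t),\ \mu_t\ge\alpha(t)\}.$$
An *inference* is a composition of finitely many rule bases.

*Definition 3:* A *population of fuzzy Petri nets* (or PFPN for short) is a four-tuple $(P,\mathfrak R_{\rm in},\mathfrak R,\mathit{out})$, where

1) $P$ is a finite set of places.
2) $\mathfrak R_{\rm in}$ is an inference from $\Sigma$ to $P$.
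3) $\mathfrak R$ is an inference from $P\times\{1,2\}$ to itself.
4) $\mathit{out}\in P$ is the output place.

The PFPN is *plain* if all thresholds are 0 and all truth values are 1.

Each agent owns a copy of $P$, and agent $i$ starts with the marking $\mathfrak R_{\rm in}(W_i)$. A meeting applies $\mathfrak R$ to the markings of two agents. An agent outputs its degree at $\mathit{out}$. Stability, and computing a quantifier, are defined as for protocols.

*Remark 1:* The minimum over input places, the thresholds, and the merging of tokens by maximum are those of [7]. Our model differs in that the number of copies is unbounded, the input is unordered, and thresholds may be zero. Moreover, all transitions of a rule base fire in one step and replace the old marking, as in Mamdani inference.

*Example 1:* The *Zadeh extension* of a predicate $\psi$ over $\Sigma$ is the quantifier
$$\psi^Z(\mathbf W)=\bigvee_{\psi(a_1,\dots,a_n)=1}W_1(a_1)\wedge\dots\wedge W_n(a_n).$$
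Let $\Sigma=\{a,b\}$, and let $\psi$ say that most symbols are $a$. If $n$ is odd and $W_i(b)=1$ for all $i$, then $\psi^Z(\mathbf W)$ is the median of the degrees $W_i(a)$. No FPNCW accepts strings to this degree, since majority is not a regular property.

## III. COMPUTING WITH ALL WORDS

Every cut of a run of a plain PFPN is a run of an ordered protocol. We therefore construct ordered protocols first and return to words in the last subsection. Throughout, $X$ is a finite partially ordered set.

### A. Reduction to Interval Tests

A *rising form* is a function
$$f(x)=a+\sum_{s\in X}u(s)x_s,$$
where $a\in\mathbb Z$ and $u:X\to\mathbb Z$ preserves order. Negative weights are allowed. In particular, both $n$ and $-n$ are rising forms.

*Definition 4:* An *interval test* is a predicate
$$\lfloor f/m\rfloor+\lfloor g/m\rfloor\ge0,$$
where $f$ and $g$ are rising forms and $m$ is a positive integer.

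The test holds exactly when the interval $[-g,f]$ contains a multiple of $m$. Here and below, $[l,r]$ is empty if $l>r$.

*Proposition 1:* Every monotone semilinear predicate is a finite disjunction of finite conjunctions of interval tests.

*Proof:* See the Appendix. ∎

The proof begins by eliminating integer variables with floor functions, in the manner of Blair and Jeroslow [5]. The additional point is that two floors always suffice.

### B. Algorithm for an Interval Test

The idea is to spread the interval over the population. Every agent holds a pair $(l,r)$ of integers, called its left and right *ends*, and $l>r$ is permitted. An agent is *good* if $[l,r]$ contains a multiple of $m$, and *bad* otherwise. It is *neutral* if $l=r$ and this number is a multiple of $m$.

*Algorithm for Interval Tests:*

INPUT: A modulus $m$ and rising forms $f=a+\sum u(s)x_s$ and $g=b+\sum v(s)x_s$.

OUTPUT: An ordered protocol.

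STATES: Choose a positive multiple $B$ of $m$ with $B\ge|a|+|b|+\max|u|+\max|v|$. An agent is either a *leader*, of capacity $B$, or a *follower*, of capacity $2B$. Its ends are bounded in absolute value by its capacity. It also holds a flag bit $z$ and an output bit $o$. States with different roles are incomparable. Within one role,
$$(l,r,z,o)\le(l',r',z',o')\iff l\ge l',\ r\le r',\ z\le z',\ o\le o'.$$
An agent with input $s$ starts as a leader with $l=-b-v(s)$, $r=a+u(s)$, and $z=o=0$.

PROCEDURE for a meeting of agents 1 and 2:

Step 1) Put $L=l_1+l_2$ and $R=r_1+r_2$. If both agents are leaders, make agent 2 a follower, add $b$ to $L$, and subtract $a$ from $R$. Let $B_1,B_2$ be the resulting capacities.

Step 2) Set $\mathit{ok}=1$ if $[L,R]$ contains a multiple of $m$, and $\mathit{ok}=0$ otherwise.

Step 3) Set $\mathit{alarm}=1$ if both agents were leaders, or if $\mathit{ok}=1$ and they are not both neutral. Otherwise set $\mathit{alarm}=0$.

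Step 4) Give agent $i$ the ends $(\theta_i(L),\theta_i(R))$, where
$$\theta_1(t)=\min(B_1,t+B_2),\qquad\theta_2(t)=\max(-B_2,t-B_1).$$

Step 5) If both agents are followers, replace each flag $z_i$ by $z_i\vee\mathit{alarm}$ and keep the outputs. Otherwise, let $o$ be the output of the remaining leader. Set both outputs to
$$\mathit{ok}\wedge(o\vee z_1\vee z_2\vee\mathit{alarm})$$
and clear both flags.

Informally, a bad agent is evidence that the test fails, and an alarm reports that such evidence may just have disappeared. Noticing a change looks like a nonmonotone operation. It is monotone here because a pair of neutral agents is minimal among the pairs with $\mathit{ok}=1$.

Leader election and the transfer of bounded amounts come from [2]. The use of surviving witnesses resembles the four-state majority protocol analyzed in [9], and the minimality argument is akin to Berkowitz's treatment of slice functions [4].

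*Example 2:* Let $m=2$ and $B_1=B_2=4$. Two bad followers with ends $(1,1)$ leave their meeting with ends $(4,4)$ and $(-2,-2)$. Both are now neutral, and both carry a flag to the leader. Their next meeting raises no alarm.

*Proposition 2:* The protocol is ordered and computes the given interval test. There is a constant $K$ such that, for every input of length $n$ and every integer $j\ge1$, the configuration after $Kn^2j$ uniformly random meetings fails to be stable with probability at most $4n2^{-j}$.

*Proof:* See the Appendix. ∎

### C. Quantifiers of Plain PFPNs

Together, the two propositions give our central result.

*Theorem 1:* A predicate over a finite partially ordered set is computed by an ordered protocol if and only if it is monotone and semilinear.

*Proof:* See the Appendix. ∎

We now pass to words. A quantifier $F$ is *ordinal* if
$$F(h\circ W_1,\dots,h\circ W_n)=h(F(\mathbf W))$$
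for every nondecreasing $h:[0,1]\to[0,1]$ that fixes 0 and 1. Taking a two-valued $h$ shows that the restriction of such an $F$ to crisp words is a predicate over $2^\Sigma$. For a predicate $\varphi$ over $2^\Sigma$, ordered by inclusion, put
$$\widehat\varphi(\mathbf W)=\bigvee_{\varphi(A_1,\dots,A_n)=1}\ \bigwedge_{i=1}^n\ \bigwedge_{a\in A_i}W_i(a).$$
This formula, like a plain PFPN, makes sense for degrees in any bounded distributive lattice.

*Theorem 2:* For a quantifier $F$, the following are equivalent:

1) $F$ is computed by a plain PFPN.
2) $F$ is ordinal and its restriction to crisp words is semilinear.
3) $F=\widehat\varphi$ for a monotone semilinear predicate $\varphi$.

When they hold, one plain PFPN computes $\widehat\varphi$ over every bounded distributive lattice. For degrees in $[0,1]$, it becomes stable within $O(n^2\log n)$ uniformly random meetings in expectation, with a constant depending only on $F$.

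*Proof:* See the Appendix. ∎

This is the time bound of the crisp construction in [2], although an input may now contain $n|\Sigma|$ different degrees.

*Corollary 1 (Extension Principle):* Let $\psi$ be a predicate over $\Sigma$. Then $\psi^Z$ is computed by a PFPN if and only if $\psi$ is semilinear. In that case the PFPN can be chosen plain, with the properties stated in Theorem 2.

*Proof:* See the Appendix. ∎

Thus whatever a population can decide about symbols, a population can evaluate exactly on all words. The closed subintervals of $[0,1]$ form a bounded distributive lattice, and so do the normal convex fuzzy degrees [13]. The same net therefore computes with interval type-2 words and with type-2 words having such degrees.

## IV. EXPRESSIVENESS OF THRESHOLDS, COMPARISONS, AND AUTOMATA

We next admit arbitrary thresholds and truth values. Their only effect is to divide the scale into finitely many bands and to let each band consult finitely many higher cuts.

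*Theorem 3:* A quantifier $F$ is computed by a PFPN if and only if there are numbers $0=c_0<c_1<\dots<c_d=1$ and monotone semilinear predicates $\varphi_1,\dots,\varphi_d$ such that
$$F(\mathbf W)\ge\lambda\iff\varphi_k\big([\mathbf W]_\lambda,[\mathbf W]_{c_k},\dots,[\mathbf W]_{c_d}\big)=1\tag{1}$$
whenever $c_{k-1}<\lambda\le c_k$. Here $\varphi_k$ is a predicate over the set $X_k$ of chains $A\supseteq A_k\supseteq\dots\supseteq A_d$ of subsets of $\Sigma$, ordered componentwise. Agent $i$ contributes the indicated cuts of $W_i$.

*Proof:* See the Appendix. ∎

One may also let agents with a finite control and finitely many registers compare degrees, copy them, and write 0 or 1. A quantifier computed in this way commutes with increasing bijections of $[0,1]$, and it is semilinear on crisp words by Fact 1. If it is continuous, the comparisons can be removed.

*Corollary 2:* Suppose that a quantifier $F$ is continuous for each $n$, commutes with every increasing bijection of $[0,1]$, and is semilinear on crisp words. Then $F$ is computed by a plain PFPN.

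*Proof:* See the Appendix. ∎

For fixed $n$, continuous order-invariant functions are known to be lattice polynomials [14]. The corollary adds that one finite net evaluates these polynomials for all $n$.

Finally, we compare populations with automata. Every semilinear predicate is a Boolean combination of linear inequalities and remainder conditions, and the latter are recognized by automata. One might accordingly expect every quantifier in Theorem 2 to be a max-min combination of quantiles and of fuzzy automata extended to all words as in [8]. On crisp words, a quantile gives a linear inequality, and a cut of such an automaton gives a monotone regular language. The next result shows that the expectation is false.

*Proposition 3:* Let $\Sigma=\{a,b,c\}$. Let $\psi$ say that the numbers of $a$'s and of $b$'s are both even and add up to at least $n/2$. The restriction of $\psi^Z$ to crisp words is not a Boolean combination of linear inequalities in the counts and of regular languages over $2^\Sigma$ that are closed under enlarging letters.

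*Proof:* See the Appendix. ∎

## V. DISCUSSION

We have characterized the quantifiers on which populations of fuzzy Petri nets can reach a stable consensus. With boundedly many tokens, nets and automata are equally expressive [7]. With unboundedly many, max-min inference reaches the Zadeh extension of every predicate that a crisp population can decide, using a number of places that is independent of the precision of the words.

Several matters remain open. The elimination of variables in Proposition 1 may produce very large nets, and we have not determined how many places are needed. We have assumed that any two agents can meet and that a meeting is atomic. Our output is a single degree, and we do not know which fuzzy counts can be produced as outputs distributed over the population. Lastly, the unified model asked for in [7] is obtained here only for degrees in distributive lattices. Words modeled by probability distributions require operations that are not idempotent, and our method does not cover them.

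## APPENDIX

*Proof of Proposition 1:* Call a form *admissible* if it is a rising form in $x$ plus an integer linear combination of auxiliary integer variables. A *floor inequality* is a condition $\sum_i\lfloor f_i/m_i\rfloor\ge0$ with admissible $f_i$ and positive integers $m_i$. Since $\lfloor f/m\rfloor=\lfloor kf/(km)\rfloor$, finitely many floor inequalities can always be given a common denominator. We proceed in three parts.

*Part 1: An existential description.* Let $\varphi$ be monotone and semilinear, and write $x(U)=\sum_{s\in U}x_s$. We claim that $\varphi(x)=1$ if and only if some count vector $y$ satisfies
$$\varphi(y)=1,\qquad y(X)-x(X)\ge0,\qquad x(U)-y(U)\ge0\tag{2}$$
for all upward closed $U\subseteq X$.

For necessity take $y=x$. Conversely, (2) with $U=X$ shows that the two populations have equal size. Join each agent of $y$ to the agents of $x$ whose input is at least as large. If a set of agents of $y$ generates the upward closed set $U$, it has at most $y(U)$ members and exactly $x(U)$ neighbors. Hall's theorem gives a perfect matching, and monotonicity gives $\varphi(x)=1$.

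The forms in (2) are admissible when $y$ is regarded as auxiliary. By semilinearity, $\varphi(y)=1$ is a finite disjunction of existentially quantified systems of linear inequalities that do not contain $x$. Hence $\varphi(x)$ is a finite disjunction of existentially quantified conjunctions of floor inequalities.

*Part 2: Eliminating a variable.* Consider a conjunction of floor inequalities with common denominator $m$, and an existentially quantified variable $z$. Substitute $z=mz'+r$ and take the disjunction over $0\le r<m$. Each inequality becomes $A+ez'\ge0$, where $e\in\mathbb Z$ and $A$ is a sum of floors of admissible forms not containing $z'$.

For $e>0$ this says $z'\ge-\lfloor A/e\rfloor$, and for $e<0$ it says $z'\le\lfloor A/|e|\rfloor$. Thus $z'$ exists if and only if the inequalities with $e=0$ hold and
$$\lfloor A/e\rfloor+\lfloor A'/|e'|\rfloor\ge0\tag{3}$$
for every pair with $e>0>e'$.

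To remove the nested floors, observe that for integers $y_i$ and $e>0$,
$$\Big\lfloor\frac{y_1+\dots+y_k}{e}\Big\rfloor=\max\sum_{i=1}^k\Big\lfloor\frac{y_i-r_i}{e}\Big\rfloor,$$
where $r_1,\dots,r_{k-1}$ range over $\{0,\dots,e-1\}$ and $r_k=-\sum_{i<k}r_i$. Every sum on the right is at most the left side, and equality holds when $r_i\equiv y_i\pmod e$ for $i<k$. Furthermore,
$$\Big\lfloor\frac{\lfloor f/m\rfloor-r}{e}\Big\rfloor=\Big\lfloor\frac{f-rm}{me}\Big\rfloor.$$
So (3) is a finite disjunction of floor inequalities. We return to disjunctive normal form and repeat until no auxiliary variable remains.

*Part 3: Two floors suffice.* It remains to treat an inequality
$$\sum_{i=1}^k\lfloor f_i/m\rfloor\ge0\tag{4}$$
with rising $f_i$. It holds if and only if there are multiples $y_i$ of $m$ with $y_i\le f_i$ and $\sum y_i=0$.

Put $\sigma=\sum f_i$ and $N=k^2m$. Let $E$ be the set of tuples $(r_1,\dots,r_k)$ of multiples of $m$ in $[0,N)$ whose sum is divisible by $N$. We claim that (4) holds if and only if $\sigma\ge km$ or some $r\in E$ satisfies
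$$\Big\lfloor\frac{f_i-r_i}{N}\Big\rfloor+\Big\lfloor\frac{\sigma-f_i+r_i}{N}\Big\rfloor\ge0\qquad(1\le i\le k).\tag{5}$$
These conditions are interval tests, because $\sigma-f_i=\sum_{j\ne i}f_j$ is rising, and $\sigma\ge km$ is a test with modulus 1.

Suppose that (4) holds, choose the $y_i$ as above, and put $r_i=y_i\bmod N$. Then $r\in E$, and
$$f_i-r_i\ge y_i-r_i,\qquad\sigma-f_i+r_i\ge-(y_i-r_i).$$
Since $N$ divides $y_i-r_i$, we obtain (5).

Conversely, $\sigma\ge km$ implies (4), since each floor loses less than 1. Suppose that $\sigma<km$ and that (5) holds. Put $\rho_i=(f_i-r_i)\bmod N$. The left side of (5) equals $\lfloor(\sigma-\rho_i)/N\rfloor$, so $0\le\rho_i\le\sigma$. Consequently both $\sigma$ and $\sum\rho_i$ lie in $[0,N)$. They are congruent modulo $N$, and hence equal. The numbers $y_i=f_i-\rho_i$ are therefore multiples of $m$ with $y_i\le f_i$ and sum zero. This gives (4). ∎

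*Proof of Proposition 2:* We check the definition of the protocol, then the behavior of the ends, and finally the outputs.

*The protocol is well defined and ordered.* Put $\kappa=B_1-B_2$, a multiple of $m$. Then
$$\theta_1(t)=\min(t,\kappa)+B_2,\qquad\theta_2(t)=\max(t,\kappa)-B_1.\tag{6}$$
These maps are nondecreasing, send multiples of $m$ to multiples of $m$, and satisfy $\theta_1(t)+\theta_2(t)=t$. If $|t|\le B_1+B_2$, then $|\theta_i(t)|\le B_i$. This applies to $L$ and $R$. In particular, when two leaders meet we have $|L|,|R|\le3B=B_1+B_2$.

The input and output maps preserve order. Raising the states of two meeting agents leaves their roles unchanged, and can only lower $L$ and raise $R$. Thus the new ends and $\mathit{ok}$ behave monotonically.

For two leaders, $\mathit{alarm}$ is constant. In the other cases, suppose that a pair with sums $L,R$ and $\mathit{ok}=1$ lies below a pair of neutral agents with sums $L',R'$. Then
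$$L'\le L\le R\le R'=L'.$$
All corresponding ends therefore agree, and the lower pair is neutral too. Hence $\mathit{alarm}$ is monotone, and so is Step 5.

*The effect of one meeting.* Call an end *fractional* if it is not a multiple of $m$. We use two facts.

(i) After a meeting, at most one of the two right ends is fractional, and neither is if $m$ divides $R$. The same holds for the left ends and $L$.

(ii) If $\mathit{ok}=1$, both agents are good afterward. If $\mathit{ok}=0$, each is bad or neutral afterward, and at least one is bad.

Fact (i) follows from (6). If $t\in[L,R]$ is a multiple of $m$, then $\theta_i(t)$ is a multiple in the new interval of agent $i$.

Now let $\mathit{ok}=0$. If $R\ge\kappa$, then $L>\kappa$, and agent 1 becomes neutral. If $R<\kappa$, its new interval is empty or equals $[L,R]+B_2$, and it is bad. Likewise, agent 2 becomes neutral if $L\le\kappa$ and bad if $L>\kappa$. They cannot both be neutral, since their ends add up to $L$ and $R$. This proves (ii).

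*The ends settle.* Suppose that a nonnegative integer $D$ never increases, and that while positive it decreases in each meeting with probability at least $cD^2/n^2$, for a constant $c>0$. Then it reaches zero in expected time at most $\sum_{D\ge1}n^2/(cD^2)=O(n^2)$. Starting from any reachable configuration, we apply this observation in four stages.

*Stage 1.* Let $D+1$ be the number of leaders. It decreases whenever two leaders meet. At all times,
$$\sum r_j=f(x)+Da,\qquad\sum l_j=-g(x)-Db.$$
After this stage there is one leader, and the sums are $f(x)$ and $-g(x)$.

*Stage 2.* By (i), the number of fractional right ends no longer increases, and it decreases whenever two of their holders meet. Taking for $D$ its excess over one, we reach at most one fractional right end. We then do the same for the left ends.

Define the *value* of a pair of ends by $V(l,r)=\lfloor r/m\rfloor-\lceil l/m\rceil$. An agent is good if and only if its value is nonnegative. Since at most one end of each kind is fractional, values are additive from now on. At a meeting, $V(L,R)$ is the sum of the two values, both before and after. The sum of all values is
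$$T=\lfloor f(x)/m\rfloor+\lfloor g(x)/m\rfloor.$$

*Stage 3.* Let $D$ be the smaller of the sum of the positive values and the absolute value of the sum of the negative values. By (ii), two agents never leave a meeting with values of strictly opposite signs. Hence neither quantity increases, and both decrease when values of opposite signs meet. Since $|V|\le4B/m$, there are at least $Dm/(4B)$ agents of each sign, so the observation applies.

Afterward, if $T\ge0$, all agents are good forever. If $T<0$, all values remain nonpositive and some agent is always bad.

*Stage 4, needed only if $T<0$.* Let $D\le2$ be the number of fractional ends held by good agents. A meeting of two good agents does not increase $D$, by (i). A meeting with a bad participant has $V(L,R)<0$, so by (ii) its participants contribute nothing to $D$ afterward. Thus $D$ never increases, and while positive it decreases with probability at least $1/n^2$.

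Once $D=0$, every agent is bad or neutral forever. From then on, $\mathit{ok}=1$ holds only for two neutral agents, and no alarm occurs.

*The outputs settle.* A *sweep* is a sequence of meetings in which the unique leader meets every other agent.

Let $T\ge0$. In the whole run from the input, consider the first configuration with one leader and only good agents. It is not the initial one, since $n\ge2$. The meeting that produced it had $\mathit{ok}=1$ by (ii). It involved either two leaders or a bad agent, so it raised an alarm. Either it set the leader's output to 1, or it left flags that persist until their holders meet the leader.

All later meetings have $\mathit{ok}=1$. One sweep after Stage 3 therefore makes the leader's output permanently 1. A second sweep makes the configuration 1-stable.

Let $T<0$. One sweep after Stage 4 clears all flags permanently. The leader's output can then no longer rise. It is set to 0 as soon as the leader takes part in a meeting with a bad participant, which has probability at least $1/n^2$ in each step. A further sweep makes the configuration 0-stable. In both cases the protocol computes the test.

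*Time.* There are at most four periods: the settling of the ends, two sweeps, and the wait for a bad participant. The first and the last have expected length $O(n^2)$ from every configuration in which they are under way. By Markov's inequality applied to successive blocks, each exceeds $K'n^2j$ meetings with probability at most $2^{-j}$, for a suitable integer $K'\ge1$. A sweep exceeds $n^2j$ meetings with probability at most $n(1-2/n^2)^{n^2j}\le n2^{-j}$. Take $K=4K'$. ∎

In the remaining proofs we use the following observation. Finitely many runs of correct protocols or nets on the same $n$ agents can be stabilized by one common sequence of meetings. It suffices to stabilize them one after another, since a stable configuration stays stable.

*Proof of Theorem 1:* Suppose that an ordered protocol computes $\varphi$. Then $\varphi$ is semilinear by Fact 1. Given two comparable input tuples, stabilize both by a common sequence of meetings. The configurations remain comparable, so $\varphi$ is monotone.

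Conversely, express $\varphi$ as in Proposition 1 and run the protocols of Proposition 2 in parallel, with the product order. Each agent combines its output bits by the given conjunctions and disjunctions. This protocol is ordered and computes $\varphi$. ∎

*Proof of Theorem 2:* 1) ⇒ 2). A nondecreasing $h$ fixing 0 and 1 commutes with every plain rule base. It therefore maps the run on $\mathbf W$ to the run on $h\circ\mathbf W$ with the same meetings. Stabilizing both shows that $F$ is ordinal. On crisp words the PFPN is a protocol with state set $2^P$, so Fact 1 applies.

2) ⇒ 3). Let $\varphi$ be the restriction of $F$ to crisp words. Taking for $h$ the indicator function of $[\lambda,1]$, where $0<\lambda\le1$, gives
$$F(\mathbf W)\ge\lambda\iff\varphi([\mathbf W]_\lambda)=1.\tag{7}$$
Given $A_i\subseteq B_i$, let $W_i$ be 1 on $A_i$, $1/2$ on $B_i\setminus A_i$, and 0 elsewhere. Then (7) for $\lambda=1$ and $\lambda=1/2$ shows that $\varphi$ is monotone. It follows that $\widehat\varphi$ also satisfies (7), whence $F=\widehat\varphi$.

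3) ⇒ 1). Take the ordered protocol for $\varphi$ constructed in Theorem 1. Let $P=Q\cup\{\mathit{out}\}$. Encode a state $q$ by the set $e(q)$ consisting of all states $q'\le q$, together with $\mathit{out}$ if $o(q)=1$. The map $e$ preserves order. We use two plain rule bases:

- For every $A\subseteq\Sigma$, $\mathfrak R_{\rm in}$ has a transition with input places $A$ and output places $e(\iota(A))$.
- Whenever $\delta(p,q)=(p',q')$, $\mathfrak R$ has a transition with input places $(p,1)$ and $(q,2)$ and output places $(e(p')\times\{1\})\cup(e(q')\times\{2\})$.

On the crisp marking $(e(p),e(q))$, the transitions that fire to degree 1 are those of the pairs below $(p,q)$. Since $\delta$ and $e$ preserve order, their outputs unite to $(e(p'),e(q'))$. Similarly, $\mathfrak R_{\rm in}(A)=e(\iota(A))$. On crisp words the PFPN thus simulates the protocol exactly.

Now let the degrees lie in a bounded distributive lattice. Those occurring in $\mathbf W$, together with 0 and 1, generate a finite distributive lattice $\Lambda$ that contains all degrees of the run. By Birkhoff's representation theorem, the finitely many bounded lattice homomorphisms $h:\Lambda\to\{0,1\}$ separate its elements. Each such $h$ maps the run to the encoded run of the protocol on $h\circ\mathbf W$.

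From any reachable configuration, stabilize all these image runs. Thereafter, the output $v$ of any agent satisfies
$$h(v)=\varphi(h\circ\mathbf W)=h(\widehat\varphi(\mathbf W))$$
for every $h$, where the second equality uses the monotonicity of $\varphi$. Hence $v=\widehat\varphi(\mathbf W)$.

For degrees in $[0,1]$ there are at most $n|\Sigma|+1$ homomorphisms $h$, and the number of interval tests is constant. Let $K$ be the largest of their constants in Proposition 2. By the union bound, the probability of not being stable after $Kn^2j$ meetings is $O(n^22^{-j})$. The expected time is therefore $O(n^2\log n)$. ∎

*Proof of Corollary 1:* Put $\varphi(A_1,\dots,A_n)=1$ if some choice $a_i\in A_i$ satisfies $\psi$. Then $\varphi$ is monotone, and $\widehat\varphi=\psi^Z$ by absorption. A count vector $x$ satisfies $\varphi$ if and only if there are $z_{A,a}\in\mathbb N$, for $a\in A\subseteq\Sigma$, such that $\sum_{a\in A}z_{A,a}=x_A$ for all $A$ and the vector $(\sum_{A\ni a}z_{A,a})_{a\in\Sigma}$ satisfies $\psi$. For semilinear $\psi$ this is a Presburger condition, and Theorem 2 applies.

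Conversely, on crisp singleton words a PFPN uses only the degrees 0, 1, and its finitely many truth values. If it computes $\psi^Z$, it thus yields a protocol for $\psi$, and Fact 1 applies. ∎

*Proof of Theorem 3:* Suppose that a PFPN computes $F$. Let the $c_j$ list 0, 1, and all its thresholds and truth values. Fix $k$ and $\lambda\in(c_{k-1},c_k]$. For each of its rule bases $\mathfrak S$ and each $\gamma\in\{\lambda,c_k,\dots,c_d\}$, we have $v\in[\mathfrak S(M)]_\gamma$ if and only if some transition $t$ satisfies
$$v\in O(t),\qquad\beta(t,v)\ge\gamma,\qquad I(t)\subseteq[M]_{\gamma\vee\alpha(t)}.$$
The level $\gamma\vee\alpha(t)$ again belongs to the list. Moreover, $\beta(t,v)\ge\lambda$ is equivalent to $\beta(t,v)\ge c_k$, and $\lambda\vee\alpha(t)$ equals $\lambda$ if $\alpha(t)<c_k$ and $\alpha(t)$ otherwise.

The tuples of cuts $([M]_\lambda,[M]_{c_k},\dots,[M]_{c_d})$ therefore evolve by an ordered protocol over $X_k$ that does not depend on the choice of $\lambda$ in the band. Its output tells whether $\mathit{out}\in[M]_\lambda$.

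Every chain in $X_k$ arises from a word. Indeed, choose $\lambda<c_k$ in the band and assign degree $\lambda$ on $A\setminus A_k$, degree $c_j$ on $A_j\setminus A_{j+1}$, degree 1 on $A_d$, and 0 elsewhere. Since the PFPN stabilizes on all inputs, the protocol computes a predicate $\varphi_k$ satisfying (1). By Theorem 1, this predicate is monotone and semilinear.

Conversely, assume (1). Extend $\varphi_k$ from chains to arbitrary tuples of sets by intersecting each set with all earlier ones. This preserves monotonicity and semilinearity. A rule base with thresholds turns $W$ into the word $W^k$ over $\Sigma\times\{k-1,\dots,d\}$ given by
$$W^k(a,j)=\begin{cases}W(a),&\text{if }W(a)\ge c_j\\0,&\text{otherwise.}\end{cases}$$
Run the nets of Theorem 2 for all the $\varphi_k$ in parallel on these words, and combine their outputs in a last rule base. The resulting PFPN computes
$$G(\mathbf W)=\bigvee_{k=1}^d\big(c_k\wedge\widehat{\varphi_k}(\mathbf W^k)\big).$$

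We show that $G=F$. Let $\lambda\in(c_{k-1},c_k]$. The terms with index below $k$ are smaller than $\lambda$. The $\lambda$-cut of $\mathbf W^k$ is the argument in (1), so the $k$th term is at least $\lambda$ if and only if $F(\mathbf W)\ge\lambda$.

Finally, suppose that a term with index $j>k$ is at least $\lambda$. Then
$$\varphi_j\big([\mathbf W]_{c_{j-1}},[\mathbf W]_{c_j},\dots,[\mathbf W]_{c_d}\big)=1.$$
Choose $\gamma\in(c_{j-1},c_j)$, and obtain $\mathbf W'$ by replacing every degree in $[c_{j-1},c_j)$ by $\gamma$. By (1), $F(\mathbf W')\ge\gamma>c_{j-1}$. The two inputs have the same cuts at $c_{j-1},\dots,c_d$. Applying (1) at level $c_{j-1}$ gives $F(\mathbf W)\ge c_{j-1}\ge\lambda$. Hence $G$ and $F$ have the same cuts. ∎

*Proof of Corollary 2:* By Theorem 2, it suffices to show that $F$ is ordinal. Fix $\mathbf W$ and a nondecreasing $h$ fixing 0 and 1. Let $g$ be the piecewise linear interpolation of $h$ at 0, 1, $F(\mathbf W)$, and the degrees of $\mathbf W$. For $0<\varepsilon<1$, the map $(1-\varepsilon)g+\varepsilon\,\mathrm{id}$ is an increasing bijection, so it commutes with $F$. Letting $\varepsilon\to0$ gives $F(h\circ\mathbf W)=h(F(\mathbf W))$ by continuity. ∎

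*Proof of Proposition 3:* Suppose that such a Boolean combination exists. For $n=4N$, consider the strings of crisp words
$$w(j,k)=\{a,c\}^j\,\{c\}^{\,n-j-k}\,\{b,c\}^k.$$
We have $\psi^Z(w(j,k))=1$ if and only if $\lfloor j/2\rfloor+\lfloor k/2\rfloor\ge N$. Along the line $j+k=2N$, this value changes at every step.

Choose $p\ge1$ such that lengthening a block of at least $p$ equal letters by $p$ changes membership in none of the regular languages used. If $j\ge p$ and $n-j-k\ge2p$, then $w(j,k)$ and $w(j+p,k)$ belong to the same ones. Membership is nondecreasing in $j$, so $w(j+1,k)$ agrees with them. The same argument applies to $k$.

For $N\ge p$, each of the regular languages is therefore constant on the part of the line with $j,k\ge p$. Each linear inequality changes its value at most once along the line. The Boolean combination thus changes its value a bounded number of times on that part, which is a contradiction for large $N$. ∎
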